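# Existence and Uniqueness of Price–Quantity Equilibria in Convex Energy Networks under Sufficient Entropic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidding in a nodal energy market is an equilibrium problem with equilibrium constraints (EPEC). It may have no pure equilibrium, or many, and its stationary points need not be equilibria. Luna, Sagastizábal, Filiberti, Gabriel and Solodov regularize the dual problem of the system operator and obtain prices of minimal norm for fixed bids. We add an entropy term with weight $\tau$ to their regularization and analyze the resulting game.

The network is any convex one with $n$ locations, demand is deterministic, and prices lie in $[0,V]$. Each agent owns units with constant marginal costs, at arbitrary locations and with total capacity at most $\kappa$. Offers are price–quantity pairs or arbitrary nondecreasing supply curves.

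If $\tau\ge10\kappa V$, a pure global equilibrium exists, no capacity is withheld, and the cost of every pure equilibrium is within $1.02\,n\tau$ of the optimum. This existence threshold is sharp up to a constant factor. If $\tau\ge C\sqrt n\,\kappa V$, with $C$ an absolute constant, the pure equilibrium is unique. For $N$ agents and $\tau\ge Cn\log(1+N)\kappa V$, an explicit iteration converges to it linearly. When the agents become small and the regularization vanishes at a suitable rate, equilibrium prices converge to the competitive price of minimal Euclidean norm.

## 1 Introduction

In an energy market, generators submit offers and an independent system operator (ISO) determines dispatch and prices by solving an optimization problem. Generators anticipate this response, so their game is an EPEC. For the model to deliver a price signal, an equilibrium should exist, be unique, and be recognizable from conditions that a solver can handle.

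Luna, Sagastizábal, Filiberti, Gabriel and Solodov [16] address these needs by penalizing the dual variables of the ISO. They identify capacity withholding as a source of high, ambiguous prices, and prove that a vanishing penalty selects the multiplier of minimal norm. Their theorems concern the lower level, with the offers fixed. Their experiments also show that a complementarity solver often returns points that are not equilibria. This leaves open whether some dual regularization makes the *game* well posed and gives the minimal price *at equilibrium*.

Under ordinary nodal pricing, pure equilibria can fail to exist [9], [19]. The positive results known to us need special structure. Some require an uncongested network or competing generators at each generating bus [19], [4]. Others let the operator move simultaneously with the producers [15], [5], share constraints among the leaders [14], or assume a convex quadratic structure [7]. Supply function equilibria use random demand to discipline the offers [12], and have been studied for radial networks in [8].

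We answer the question by adding an entropy term, of weight $\tau$, to the dual problem of [16]. The ISO then computes a distribution of nodal prices and settles the market by averaging over it. Suppose the network is convex, demand is deterministic, and units have constant marginal costs. Let $\kappa V$ be the value of the largest agent's capacity at the price cap, and let $n$ be the number of locations. Theorem 3 shows the following.

- For $\tau\ge10\kappa V$, pure equilibria exist. They are exactly the solutions of one first-order condition per unit, so this system has no spurious solutions.
- For $\tau\ge C\sqrt n\,\kappa V$, there is only one pure equilibrium.
- For $\tau\ge10\kappa V$, equilibrium costs and prices satisfy error bounds proportional to $n\tau$. These give the minimal-norm property in the limit of small agents.

The two thresholds do not depend on the topology, the line limits, the costs or the number of agents. We know of no earlier existence or uniqueness theorem, for a market settled at nodal prices, that covers capacity-constrained agents with units at several locations who anticipate the ISO on a general network. The result is obtained by changing the pricing rule, and some such change is unavoidable in view of the counterexamples above.

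Price distributions of this form come from the exponential mechanism of McSherry and Talwar [17], which gives approximate truthfulness in call auctions [6]. Huang and Kannan [10] obtain exact truthfulness from a distribution over allocations and Vickrey-type payments. In our rule all units at a location face the same prices, and the equilibria are exact. The optimization error $n\tau$ is familiar from annealing [11] and the entropic barrier [3]. The main new tool is an inequality for two-dimensional log-concave distributions, Lemma 5. It bounds the interaction between offers at different locations without any reference to the network.

Section 2 describes the market and states the main theorem. Section 3 studies the price distribution. Section 4 proves existence, and Section 5 uniqueness and convergence of the iteration. Section 6 treats costs and prices, and shows that a lower bound on $\tau$ is needed.

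## 2 The market and its regularized operator

### 2.1 Agents, offers and network

There are $n$ locations, which may be pairs of a bus and a period. Prices lie in $\Pi=[0,V]^n$, and $d\in\mathbb R^n$ is the demand. The ISO can arrange net deliveries $y\in\mathbb R^n$ at cost $C_0(y)$, where $C_0$ is proper, closed and convex, with bounded domain. This covers DC networks with loops and security constraints, convex models of losses, price-responsive demand and non-strategic plants. The Fenchel conjugate $\sigma=C_0^*$ is convex and Lipschitz.

There are $N$ agents and finitely many units. Unit $j$ has an owner $i(j)$, a location $k(j)$, a capacity $K_j>0$ and a marginal cost $\varphi_j\in[0,V)$. We set
$$\kappa=\max_i\sum_{j:\,i(j)=i}K_j .$$

We represent each unit by an interval of length $K_j$. Its points $u$, called *slices*, inherit the location $k(u)$ and the cost $\varphi(u)$ of the unit. The slices of agent $i$ form the set $U_i$.

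An offer assigns measurably a price $p(u)\in[\underline p_j,V]$ to each slice of unit $j$. The floor $\underline p_j\in[0,\varphi_j]$ is given, and $\underline p_j=\varphi_j$ in [16]. The price $V$ means that the slice is withheld. Every nondecreasing supply curve respecting the floor and the capacity has this form. Two cases deserve a name:

- the *price–quantity pair* $(p_j,g_j)$ of [16] offers a length $g_j$ at price $p_j$ and withholds the rest;
- a *block* offers the whole unit at one price.

Let $l(u)\in[0,1]$ be the dispatch of slice $u$, and $L_k$ the total dispatch at location $k$. With $s$ denoting emergency supply or shed load, the unregularized ISO solves
$$\min_{l,\;y,\;s\ge0}\ \int p\,l\,du+C_0(y)+V\mathbf 1^\top s\quad\text{s.t.}\quad L+y+s\ge d. \tag{1}$$

As in [16, Section 5.1], we penalize the price multipliers by $\beta h$, where $\beta\ge0$ and $h:\mathbb R^n\to[0,\infty)$ is convex. In the primal problem this adds a reserve $\beta r$ at cost $\beta h^*(r)$. The dual problem is to minimize over $\Pi$ the function
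$$\Phi_p(\pi)=\sigma(\pi)-d^\top\pi+\beta h(\pi)+\int[\pi_{k(u)}-p(u)]^+du. \tag{2}$$

The penalty alone does not control equilibrium prices. The reason goes back to Wilson [20].

**Example 1 (Withholding under a norm penalty).** Take $n=1$, $\sigma=0$, $h=|\cdot|$ and $\beta<d$. Each of $N\ge2$ agents has zero cost and capacity $2d/N$, so the competitive price is $0$. If all bid the pair $(0,(d-\beta)/N)$, every $\pi\in[0,V]$ minimizes (2). No deviation lets an agent sell more at a positive price. When agents choose among the multipliers, as in [16], the price $V$ is therefore an equilibrium price for every $N$. □

### 2.2 The entropic dual problem and its primal meaning

Given $\tau>0$, our ISO minimizes $\int\Phi_p\,\rho+\tau\int\rho\log\rho$ over probability densities on $\Pi$. The solution is
$$\rho_p(\pi)\ \propto\ \exp\big(-\Phi_p(\pi)/\tau\big). \tag{3}$$
We write $\mathbb E$ and $\mathbb P$ for expectation and probability under $\rho_p$. The density and distribution function of $\pi_k$ are $f_k$ and $F_k$.

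Demand pays the price $\bar\pi=\mathbb E\pi$. A slice at location $k$ has dispatch and marginal rent
$$l(u)=\mathbb P\big(\pi_k>p(u)\big),\qquad\lambda(u)=\mathbb E[\pi_k-p(u)]^+,$$
and it is paid $p(u)l(u)+\lambda(u)$. By complementarity, the same expression gives the nodal payment in (1). The settlement is deterministic. The profit of agent $i$ is
$$J_i(p)=\mathbb EX_i,\qquad X_i(\pi)=\int_{U_i}\big(\pi_{k(u)}-\varphi(u)\big)\,\mathbb 1\{\pi_{k(u)}>p(u)\}\,du. \tag{4}$$
An *equilibrium* is a pure profile $p$ at which each agent maximizes $J_i$ globally over its own offers. Offers that agree almost everywhere are identified.

**Proposition 2 (Energy and money balances).** *For any offers and any $\tau>0$, let $y=\mathbb E\nabla\sigma$, $r=\mathbb E\nabla h$, $s_k=\tau f_k(V)$ and $w_k=\tau f_k(0)$. Then $C_0(y)$ and $h^*(r)$ are finite, and*
$$L+y+\beta r+s-w=d, \tag{5}$$
$$\int(pl+\lambda)\,du+\mathbb E\big[\pi^\top(\nabla\sigma+\beta\nabla h)\big]+V\mathbf 1^\top s=d^\top\bar\pi+n\tau. \tag{6}$$

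*Proof.* The function $C_0(\nabla\sigma)=\pi^\top\nabla\sigma-\sigma$ is bounded on $\Pi$, so $C_0(y)$ is finite by Jensen's inequality. The same argument applies to $h^*(r)$. Since $\rho_p\nabla\Phi_p=-\tau\nabla\rho_p$, integration by parts gives
$$\mathbb E\nabla\Phi_p=w-s,\qquad\mathbb E[\pi^\top\nabla\Phi_p]=n\tau-V\mathbf 1^\top s.$$
Substituting the gradient of (2) gives (5) and (6). ∎

Thus the dispatch is feasible, with $w$ the energy spilled. The payments of demand, plus a charge $n\tau$ that does not depend on the offers, exactly finance the market.

### 2.3 The main result

The true cost of the dispatch is
$$\mathcal C(p)=\int\varphi\,l\,du+C_0(y)+\beta h^*(r)+V\mathbf 1^\top s.$$
By convex duality, the least true cost of a feasible dispatch with reserve is $\mathcal C^*=-\min_\Pi\Phi_\varphi$. Let $\Phi^\circ=\Phi_\varphi-\beta h$. Its minimizers over $\Pi$ form the set $\Pi^*$ of *competitive prices*.

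**Theorem 3 (Equilibria of the regularized EPEC).** *There is an absolute constant $C\ge 20$ such that the following holds for every market of Section 2.1, cleared by (3)–(4). It also holds when offers are restricted to one price–quantity pair per unit.*

*(i) If $\tau\ge10\kappa V$, an equilibrium exists. The equilibria are exactly the profiles of blocks that are fixed points of the map $T$ in (10).*

*(ii) If $\tau\ge C\sqrt n\,\kappa V$, the equilibrium is unique.*

*(iii) If $\tau\ge Cn\log(1+N)\,\kappa V$, the iteration $p\leftarrow T(p)$, started at the marginal costs, converges to the equilibrium. Each step at least halves the error in a fixed weighted Euclidean norm.*

*(iv) If $\tau\ge10\kappa V$, every equilibrium satisfies $\mathcal C(p)\le\mathcal C^*+1.02\,n\tau$ and*
$$\Phi^\circ(\bar\pi)-\min_\Pi\Phi^\circ+\beta\Big(h(\bar\pi)-\min_{\Pi^*}h\Big)\le1.02\,n\tau. \tag{7}$$

In the proof we divide prices by $V$ and multiply quantities by $V/\tau$. Then $V=\tau=1$, and each agent has capacity at most
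$$\varepsilon=\kappa V/\tau .$$

## 3 Properties of the price distribution

We use Prékopa's theorem [18]: integrating a log-concave function over some of its variables gives a log-concave function. In particular, the marginals of $\rho_p$ are log-concave, and so are $F_k$ and $1-F_k$; see also [1]. The marginals are positive and Lipschitz because $\Phi_p$ is Lipschitz on $\Pi$. Define
$$\theta_k=F_k(1-F_k),\qquad m_k=\theta_k/f_k,\qquad\psi_k=-\log f_k,$$
$$Z_k(t)=\mathbb 1\{\pi_k>t\}-\mathbb P(\pi_k>t).$$
The variance of $Z_k(t)$ is $\theta_k(t)$. The number $m_k(t)$ is the length over which the distribution changes appreciably near $t$. We omit $k$ when it is clear.

**Lemma 4 (One location).** *For any offers and any location, the following holds.*

*(i) The capacity offered at prices in $[a,b]\subset(0,1)$ is at most $\psi'(b+)-\psi'(a-)$.*

*(ii) We have $m|\psi'|\le1$, $|m'|\le1$ and $m(t)\le\min(t,1-t)$. For $0<t<1$, on the interval $|x-t|\le m(t)/2$, each of $m$, $f$, $F$ and $1-F$ is within a factor $2$ of its value at $t$. The increase of $\psi'$ over this interval is at most $4/m(t)$.*

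*(iii) The integral of $(m^2f)(p(u))$ over the slices at this location is at most $2$.*

*(iv) If $I\subset[0,1]$ is an interval with an endpoint $a$, then $\big(\int_I\sqrt\theta\big)^2\le2\int_I|t-a|f(t)\,dt$.*

*Proof.* By Prékopa's theorem, $\psi(t)$ is the sum of a convex function and $\int[t-p(u)]^+du$, taken over the local slices. This gives (i).

Log-concavity of $F$ and $1-F$ gives $-f/F\le\psi'\le f/(1-F)$. Hence $m\psi'\in[F-1,F]$, and
$$m'=1-2F+m\psi'\in[-F,1-F].$$
Also $m(0)=m(1)=0$. The logarithmic derivatives of $f$, $F$ and $1-F$ are at most $1/m$ in absolute value, and $m(x)\ge m(t)-|x-t|$. These facts give (ii).

By (i), the integral in (iii) is at most
$$\int\theta m\,d\psi'=-\int(\theta m)'\psi'\,dt=-\int f\,(1-2F+m')\,m\psi'\,dt\le2.$$

For (iv), normalize $\sqrt f$ on $I$ to a probability density $q$ in the variable $x=|t-a|$. Let $S$ be its survival function. The ratio $q/S$ is nondecreasing, so $xq/S\ge-\log S$. Therefore
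$$\int xq^2\,dx\ge\int(-S\log S)\,q\,dx=\tfrac14 .$$
This says that $(\int_I\sqrt f)^2\le4\int_I|t-a|f$. Finally, $\theta=mf\le f/2$. ∎

**Lemma 5 (Two locations).** *For any offers, any locations $k,k'$ and any $x,t\in(0,1)$,*
$$\theta_k(x)\ \mathbb E\big[\,|Z_{k'}(t)|\ \big|\ \pi_k=x\big]\le8\sqrt{\theta_k(x)\,\theta_{k'}(t)}.$$

*Proof.* Of the events $\{\pi_{k'}>t\}$ and $\{\pi_{k'}\le t\}$, let $\mathcal E$ be one with probability $P\le1/2$. Put $a=\mathbb P(\mathcal E\mid\pi_k=x)$. We claim that
$$\theta_k(x)\,a^2\le24P. \tag{8}$$
The lemma follows from (8), because $|Z_{k'}(t)|\le\mathbb 1_{\mathcal E}+P$, $P\le2\theta_{k'}(t)$ and $\sqrt{48}+\frac12<8$.

If $k=k'$, then either $a=0$, or $a=1$ and $\theta_k(x)\le P$. So let $k\ne k'$. By reflection we may take $\mathcal E=\{\pi_{k'}>t\}$. By Prékopa's theorem, the functions
$$\Gamma^+(z,v)=f_k(z)\,\mathbb P(\pi_{k'}>v\mid\pi_k=z),\qquad\Gamma^-(z,v)=f_k(z)\,\mathbb P(\pi_{k'}\le v\mid\pi_k=z)$$
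are jointly log-concave. Let $\Lambda=\Gamma^-(x,\cdot)/f_k(x)$ and $b=m_k(x)/2$. Lemma 4(ii) gives $f_k(x\pm b)\ge f_k(x)/2$.

Let $v_\pm$ be the median of $\pi_{k'}$ given $\pi_k=x\pm b$, and let $v_0=(v_++v_-)/2$. Log-concavity of $\Gamma^-$ gives $\Lambda(v_0)\ge1/4$. One of the two medians is at least $v_0$. Say it is $v_+$, the other case being symmetric. Then $\Gamma^+(x+b,v_0)\ge f_k(x)/4$.

Choose $t'$ with $\Lambda(t')=1-a/2$. For $0\le\alpha\le a/3$, put $t_\alpha=(1-\alpha)t'+\alpha v_0$. Log-concavity of $\Lambda$ gives
$$\Lambda(t_\alpha)\ge(1-a/2)\,4^{-\alpha}\ge(1-a/2)^2>1-a=\Lambda(t),$$
so $t_\alpha>t$. Consequently,
$$\Gamma^+(x+\alpha b,t)\ge\Gamma^+(x+\alpha b,t_\alpha)\ge\min\{\Gamma^+(x,t'),\Gamma^+(x+b,v_0)\}\ge\tfrac a4f_k(x).$$
Integrating in the first variable gives $P\ge\frac{ab}3\cdot\frac a4f_k(x)$, which is (8). ∎

## 4 The problems of the agents

### 4.1 The effect of a deviation

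Fix a profile $p$. For a unit $j$ with owner $i$ and location $k$, define
$$A_j(t)=\frac{\mathbb E[(X_i-J_i)Z_k(t)]}{f_k(t)},\qquad G_j(t)=t-\varphi_j-A_j(t).$$
We write $G_u=G_j$ for the slices of unit $j$. For another profile $\hat p$ we have $\rho_{\hat p}=\rho_p\,e^D/\mathbb Ee^D$, where
$$D=\int\!\!\int_{p(u)}^{\hat p(u)}Z_{k(u)}(t)\,dt\,du.$$
Hats will denote quantities associated with $\hat p$, while $\mathbb E$ still refers to $p$. If only agent $i$ deviates, expanding $\mathbb E[(\hat X_i-J_i)e^D]$ gives the exact identity
$$\begin{aligned}(\hat J_i-J_i)\,\mathbb Ee^D={}&-\int_{U_i}\int_{p(u)}^{\hat p(u)}G_u(t)f_{k(u)}(t)\,dt\,du\\&+\mathbb E\big[(X_i-J_i)(e^D-1-D)\big]+\mathbb E\big[(\hat X_i-X_i)(e^D-1)\big].\end{aligned} \tag{9}$$
The last two terms are $O(\|\hat p-p\|_\infty^2)$. Hence the derivative of $J_i$ in a bounded feasible direction $\delta$ is
$$-\int_{U_i}\delta(u)\,(G_uf_{k(u)})(p(u))\,du.$$

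The next result needs no lower bound on $\tau$. It shows that any positive entropy weight removes the offers of Example 1.

**Proposition 6 (Withholding is never optimal).** *For every $\tau>0$, a best response among price–quantity pairs has $g_j=K_j$ and $p_j<V$ for each unit of the agent.*

*Proof.* Fix all offers except that of unit $j$, at location $k$. Let $S(x)$ be the quantity this unit offers below the price $x$, and put $q(x)=\exp(-\int_0^xS)$.

The density (3) is proportional to $q(\pi_k)$ times a fixed function. The unit's contribution to $X_i$, multiplied by $q(\pi_k)$, is $-(\pi_k-\varphi_j)q'(\pi_k)$. So $J_i$ is a ratio of two linear functionals of $q$, with positive denominator.

The function $q+q'/K_j=q\,(1-S/K_j)$ is nonincreasing, with values in $[0,1]$. It therefore equals $\nu((x,1])$ almost everywhere, for a probability measure $\nu$ on $[\underline p_j,1]$. The block at price $t$ has $q_t+q_t'/K_j=\mathbb 1\{x<t\}$. Thus $q$ and $\int q_t\,d\nu(t)$ solve the same linear differential equation with initial value $1$, and they coincide. The profit of any offer is consequently an average of profits of blocks, under a probability measure equivalent to $\nu$.

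If $g_j<K_j$ or $p_j=1$, then $\nu$ has an atom at $1$. The block at $1$ is not optimal among blocks, since $G_j(1)=1-\varphi_j>0$. So the best block earns strictly more than the given offer. ∎

### 4.2 First-order conditions are sufficient

From now until the end of Section 6.1, we assume $\varepsilon\le1/10$.

**Lemma 7 (Markups).** *For any profile, $|A_j|\le\varepsilon m_{k(j)}$, and $A_j$ is $2\varepsilon$-Lipschitz.*

*Proof.* The profit of a slice lies in $[-\varphi,1-\varphi]$, so the oscillation of $X_i$ is at most $\varepsilon$. The first claim follows from
$$A_j(t)=m(t)\big(\mathbb E[X_i\mid\pi_k>t]-\mathbb E[X_i\mid\pi_k<t]\big).$$
The second follows from $A_j'(t)=J_i-\mathbb E[X_i\mid\pi_k=t]+A_j(t)\psi'(t)$ and Lemma 4(ii). ∎

So $G_j$ increases with slope at least $1-2\varepsilon$, from $-\varphi_j$ at $0$ to $1-\varphi_j$ at $1$. We define
$$T_j(p)=\max\big\{\underline p_j,\ \text{the root of }G_j\big\}. \tag{10}$$
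In the original units, the root solves
$$t=\varphi_j+\frac{\operatorname{Cov}(X_i,\mathbb 1\{\pi_k>t\})}{\tau f_k(t)}.$$
We have
$$(t-T_j)\,G_j(T_j)\ge0\ \text{ for } t\in[\underline p_j,1],\qquad|T_j-\varphi_j|\le\varepsilon\,m(T_j). \tag{11}$$
When the floor binds, the second relation holds because $0\le\varphi_j-T_j\le-A_j(T_j)$.

*Proof of Theorem 3(i).* On profiles of blocks, $T$ is a continuous map of a compact box into itself. By Brouwer's theorem it has a fixed point.

*Equilibria are fixed points.* Let $p$ be an equilibrium, and let agent $i$ move in the direction $\delta(u)=T_j(p)-p(u)$ on each of its units $j$. By Lemma 7 and (11), the derivative of its profit is at least
$$(1-2\varepsilon)\int_{U_i}\delta(u)^2f_{k(u)}(p(u))\,du.$$
Hence $\delta=0$ almost everywhere. If offers are restricted to pairs, Proposition 6 shows that $p$ consists of blocks. The direction $\delta$ is then available, and the same argument applies.

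*Fixed points are equilibria.* Let $p=T(p)$, and let agent $i$ deviate to an arbitrary $\hat p$. Let $I_u$ be the interval between $p(u)$ and $\hat p(u)$. Set
$$Q=\int_{U_i}\int_{I_u}|t-p(u)|\,f_{k(u)}(t)\,dt\,du,\qquad B=\int_{U_i}\int_{I_u}\sqrt{\theta_{k(u)}(t)}\,dt\,du.$$
Lemma 4(iv) and the Cauchy–Schwarz inequality give $B^2\le2\varepsilon Q$. Also $|D|\le\varepsilon$, and $\mathbb ED^2\le B^2$ by Minkowski's inequality.

By Lemma 7 and (11), the first term on the right of (9) is at most $-(1-2\varepsilon)Q$. The second is at most $\varepsilon\,\mathbb ED^2\le2\varepsilon^2Q$. The third is at most
$$2\int_{U_i}\int_{I_u}|t-\varphi(u)|\,f_{k(u)}(t)\ \mathbb E\big[|D|\ \big|\ \pi_{k(u)}=t\big]\,dt\,du.$$
By (11) and $|m'|\le1$,
$$|t-\varphi(u)|\le(1+\varepsilon)\,|t-p(u)|+\varepsilon\,m_{k(u)}(t).$$
For the first summand we use $|D|\le\varepsilon$. For the second, Lemma 5 gives
$$m_k(t)f_k(t)\,\mathbb E\big[|D|\ \big|\ \pi_k=t\big]\le8\sqrt{\theta_k(t)}\,B.$$
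The third term is therefore at most $2\varepsilon(1+\varepsilon)Q+16\varepsilon B^2$. Altogether,
$$(\hat J_i-J_i)\,\mathbb Ee^D\le-(1-4\varepsilon-36\varepsilon^2)\,Q\le0.\qquad∎$$

## 5 Uniqueness and computation

In this section all offers are blocks. A unit with $\varphi_j=0$ always has $T_j=0$, so we fix its price at $0$ and drop that coordinate. We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$.

Given $p$, let $f_j$, $m_j$ and $\theta_j$ be the values of $f_{k(j)}$, $m_{k(j)}$ and $\theta_{k(j)}$ at $\varphi_j$. Define
$$\|\delta\|_p^2=\sum_jK_jf_j\delta_j^2 .$$
We call $p$ *tame* if $|p_j-\varphi_j|\le m_j/8$ for all $j$. By (11) and $|m'|\le1$,
$$|T_j(p)-\varphi_j|\le\frac{\varepsilon}{1-\varepsilon}\,m_j\le\frac{m_j}9. \tag{12}$$
In particular, every equilibrium is tame.

**Lemma 8 (Local Lipschitz constant).** *If $\varepsilon\le1/10$ and $p$ is tame, then*
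$$\limsup_{\delta\to0}\frac{\|T(p+\delta)-T(p)\|_p}{\|\delta\|_p}\lesssim\varepsilon\sqrt n .$$

*Proof.* Put $\hat p=p+\delta$ and $t_j=T_j(p)$. In estimates that are quadratic in $\delta$ we omit terms $o(|\delta|^2)$.

By (11) and Lemma 7, $|T_j(\hat p)-t_j|\le|\hat A_j(t_j)-A_j(t_j)|/(1-2\varepsilon)$. We also have $\rho_{\hat p}=\rho_p(1+D+O(|\delta|^2))$ and $\mathbb E|\hat X_i-X_i|=O(|\delta|)$. With $i=i(j)$ and $k=k(j)$, it follows that
$$f_k(t_j)\big(\hat A_j-A_j\big)(t_j)=a_j+b_j-c_j+O(|\delta|^2),$$
where
$$a_j=\mathbb E[(X_i-J_i)Z_k(t_j)D],\qquad b_j=\mathbb E[(\hat X_i-X_i)Z_k(t_j)],$$
$$c_j=(A_jf_k)(t_j)\ \mathbb E[D\mid\pi_k=t_j].$$
Let $I_j=[\varphi_j-m_j/4,\ \varphi_j+m_j/4]$. This interval contains $p_j$ and $t_j$, with a margin of at least $m_j/8$ on each side. On it, $f_k$, $m_k$ and $\theta_k$ are comparable to $f_j$, $m_j$ and $\theta_j$, by Lemma 4(ii). It thus suffices to prove
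$$\sum_jK_j\,\frac{a_j^2+b_j^2+c_j^2}{f_j}\lesssim n\,\varepsilon^2\|\delta\|_p^2. \tag{13}$$

*Step 1: overlap of the intervals.* Fix a location $k$ and a price $x$. If unit $j$ is at $k$ and $x\in I_j$, then $m_j\le\frac43m(x)$ and $|p_j-x|\le\frac38m_j\le m(x)/2$. By Lemma 4(i)–(ii), these units have total capacity at most $4/m(x)$. So the sum of $K_jm_j$ over them is at most $6$. Since $\theta_j/f_j=m_j$, for any measure $\omega$ and numbers $z_j$,
$$z_j^2\lesssim\theta_j\,\omega(I_j)\ \text{ for all }j\text{ at }k\quad\Longrightarrow\quad\sum_{j\text{ at }k}K_j\frac{z_j^2}{f_j}\lesssim\omega([0,1]). \tag{14}$$

*Step 2: the variance of $D$.* The function $\Phi_p(\pi)$ is jointly convex in $(p,\pi)$. Hence $p\mapsto\log\int_\Pi e^{-\Phi_p}$ is concave. Its increment from $p$ to $\hat p$ is
$$\sum_jK_j\big(1-F_{k(j)}(p_j)\big)\delta_j-\tfrac12\sum_jK_jf_{k(j)}(p_j)\delta_j^2+\tfrac12\mathbb ED^2.$$
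By concavity this is at most its linear part. We obtain a form of the Brascamp–Lieb inequality [2]:
$$\mathbb ED^2\lesssim\|\delta\|_p^2. \tag{15}$$

*Step 3: the terms $a_j$.* Fix $k$, and let $H_+(x)=\mathbb E[|D|\mid\pi_k>x]$ and $H_-(x)=\mathbb E[|D|\mid\pi_k<x]$. Then
$$|a_j|\le\varepsilon\,\mathbb E|Z_k(t_j)D|=\varepsilon\,\theta_k(t_j)\,(H_++H_-)(t_j).$$
The product $(1-F)H_+$ is nonincreasing, and $1-F$ varies by a bounded factor on $I_j$. So $H_+(t_j)\lesssim H_+(x)$ for $x\in I_j$ to the left of $t_j$. Likewise $H_-(t_j)\lesssim H_-(x)$ to the right. Both parts of $I_j$ have probability comparable to $\theta_j$. Hence
$$a_j^2\lesssim\varepsilon^2\theta_j\int_{I_j}(H_+^2+H_-^2)\,f_k .$$
Hardy's inequality states that $\int_0^1(z^{-1}\int_0^zH)^2dz\le4\int_0^1H^2$. In the variables $F_k$ and $1-F_k$, it gives $\int H_\pm^2f_k\le4\,\mathbb ED^2$. By (14) and (15), the $a_j$ at each location contribute $\lesssim\varepsilon^2\|\delta\|_p^2$ to (13).

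*Step 4: the terms $b_j$.* Summing over the units $j'$ of agent $i$,
$$|b_j|\le\sum_{j'}K_{j'}\left|\int_{p_{j'}}^{\hat p_{j'}}|x-\varphi_{j'}|\,f_{k(j')}(x)\ \mathbb E\big[|Z_k(t_j)|\ \big|\ \pi_{k(j')}=x\big]\,dx\right| .$$
For small $\delta$, tameness gives $|x-\varphi_{j'}|\lesssim m_{k(j')}(x)$ in these integrals. Lemma 5 then gives
$$|b_j|\lesssim\sqrt{\theta_j}\sum_{j'}K_{j'}|\delta_{j'}|\sqrt{\theta_{j'}}.$$
Since $\theta\le f$, we get $b_j^2/f_j\lesssim\varepsilon\sum_{j'}K_{j'}f_{j'}\delta_{j'}^2$. Multiply by $K_j$, and sum over the units of agent $i$ and then over the agents. The total is $\lesssim\varepsilon^2\|\delta\|_p^2$.

*Step 5: the terms $c_j$.* Fix $k$ and let $\gamma(x)=\mathbb E[D\mid\pi_k=x]$. By Lemma 7, $c_j^2\lesssim\varepsilon^2\theta_j^2\gamma(t_j)^2$. In view of (14), we need a measure $\omega$ of mass $\lesssim\|\delta\|_p^2$ such that
$$\theta_j\,\gamma(t_j)^2\lesssim\omega(I_j)\quad\text{for all }j\text{ at }k. \tag{16}$$
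Up to a constant and an error $O(|\delta|^2)$, we have $\gamma=\gamma_1+\gamma_2$, where
$$\gamma_1(x)=\sum_{k(j')=k}K_{j'}\int_{p_{j'}}^{\hat p_{j'}}\mathbb 1\{x>t\}\,dt,$$
$$\gamma_2(x)=\sum_{k(j')\ne k}K_{j'}\delta_{j'}\,\mathbb P(\pi_{k(j')}>p_{j'}\mid\pi_k=x).$$
Thus $\gamma(t_j)^2\lesssim\min_{I_j}\gamma^2+(\operatorname{osc}_{I_j}\gamma_1)^2+(\operatorname{osc}_{I_j}\gamma_2)^2$. Each summand supplies one part of $\omega$.

First, $\theta_j\min_{I_j}\gamma^2\lesssim\int_{I_j}\gamma^2f_k$, and $\int\gamma^2f_k\le\mathbb ED^2\lesssim\|\delta\|_p^2$.

Second, the capacity offered in $I_j$ is at most $4/m_j$. For small $\delta$, the Cauchy–Schwarz inequality gives
$$\theta_j(\operatorname{osc}_{I_j}\gamma_1)^2\lesssim\sum_{k(j')=k,\ p_{j'}\in I_j}K_{j'}f_k(p_{j'})\,\delta_{j'}^2 .$$
The right side is the mass of $I_j$ under an atomic measure of total mass $\lesssim\|\delta\|_p^2$.

Third, let $f_{k'}(\cdot\mid x)$ be the density of $\pi_{k'}$ given $\pi_k=x$, and put
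$$e(x)=\sum_{k(j')\ne k}K_{j'}\delta_{j'}^2\,f_{k(j')}(p_{j'}\mid x).$$
Then $\int ef_k\lesssim\|\delta\|_p^2$. We claim that, for $0<x<x'<1$,
$$|\gamma_2(x')-\gamma_2(x)|^2\le\big(\psi_k'(x'+)-\psi_k'(x-)\big)\int_x^{x'}e. \tag{17}$$

Suppose first that $\sigma+\beta h$ is smooth. Remove from $\Phi_{p+\alpha\delta}$ the offers at location $k$, and call the result $\tilde\Phi_\alpha$. Define
$$W(x,\alpha)=-\log\int e^{-\tilde\Phi_\alpha(x,\pi_{-k})}\,d\pi_{-k}.$$
This function is $C^2$ near $\alpha=0$, and it is jointly convex by Prékopa's theorem. At $\alpha=0$ we have $W_\alpha=-\gamma_2$, and $W_{\alpha\alpha}$ equals $e$ minus a conditional variance. Convexity gives
$$(\gamma_2')^2\le W_{xx}W_{\alpha\alpha}\le W_{xx}\,e.$$
Since $W_{xx}\,dx\le d\psi_k'$, the Cauchy–Schwarz inequality yields (17).

In general, mollify $\sigma+\beta h$. The functions $\gamma_2$, $e$ and $\psi_k$ converge uniformly. By convexity of $\psi_k$, the upper limit of the first factor in (17) is at most its value for the limit function. So (17) holds in general.

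By (17) and Lemma 4(ii), $\theta_j(\operatorname{osc}_{I_j}\gamma_2)^2\lesssim\int_{I_j}ef_k$. This proves (16). Summing over the $n$ locations gives (13). ∎

We pass from local to global uniqueness by an index argument, in the spirit of [13].

*Proof of Theorem 3(ii).* Extend $T$ to the whole space by first projecting each coordinate onto its admissible interval. The extension is bounded and continuous, so $\mathrm{id}-T$ has Brouwer degree $1$ on a large ball.

Let $p$ be a fixed point. It is tame. If $C$ is large enough, Lemma 8 gives $\|T(x)-p\|_p\le\frac12\|x-p\|_p$ for $x$ near $p$. So $p$ is isolated. Moreover, the homotopy $x-p-\alpha(T(x)-p)$, $0\le\alpha\le1$, has no zero on a small sphere around $p$, so $p$ has index $1$. The fixed points are finite in number and their indices sum to $1$. Hence there is exactly one. ∎

*Proof of Theorem 3(iii).* Let $m_j^0$ be the value of $m_j$ at the profile $p=\varphi$. At that profile, Lemma 4(i) lets us assign to the units at a location disjoint intervals of lengths $K_j$, each contained in $\partial\psi(\varphi_j)$. For $z$ in the interval of unit $j$, Lemma 4(ii) gives
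$$m_j^0\le\min\Big(\frac12,\frac1{|z|}\Big)\le\frac2{2+|z|}.$$
The total capacity is at most $N\varepsilon\le N$. Integrating in $z$ gives
$$\sum_jK_jm_j^0\le4n\log(1+N).$$

Let $\mathcal B$ be the box of admissible profiles with $|p_j-\varphi_j|\le2\varepsilon m_j^0$ for all $j$. For $p\in\mathcal B$, the oscillation of $\Phi_p-\Phi_\varphi$ is at most $8n\varepsilon\log(1+N)$. This is at most $1/6$ if $C$ is large. Then $\rho_p$ and $\rho_\varphi$ agree within a factor $e^{1/6}$, and $m_j$ and $m_j^0$ agree within a factor $e^{1/2}$.

By (12), $T$ maps $\mathcal B$ into itself. For large $C$, every point of $\mathcal B$ is tame, and Lemma 8 bounds the pointwise Lipschitz constant of $T$ by $1/2$ in the fixed norm $\|\cdot\|_\varphi$. Since $\mathcal B$ is convex, $T$ is a contraction on it with ratio $1/2$. ∎

## 6 Equilibrium prices and the limits of the method

### 6.1 Costs and minimality of prices

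*Proof of Theorem 3(iv).* By Jensen's inequality and the Fenchel identity,
$$C_0(y)+\beta h^*(r)\le\mathbb E\big[\pi^\top(\nabla\sigma+\beta\nabla h)-\sigma-\beta h\big].$$
Combining this with (6), in normalized units, gives $\mathcal C(p)\le n-\mathbb E\Phi_\varphi+R$, where
$$R=\sum_jK_j\,\mathbb E\Big[[\pi_{k(j)}-\varphi_j]^+-(\pi_{k(j)}-\varphi_j)\,\mathbb 1\{\pi_{k(j)}>p_j\}\Big].$$
The $j$th expectation is the integral of $|t-\varphi_j|f(t)$ between $\varphi_j$ and $p_j$. By (11) and Lemma 4(ii), it is at most $\varepsilon^2(m^2f)(p_j)$. Lemma 4(iii) gives $R\le2n\varepsilon^2\le0.02\,n$. In the original units,
$$\big(\mathcal C(p)-\mathcal C^*\big)+\big(\mathbb E\Phi_\varphi-\min_\Pi\Phi_\varphi\big)\le1.02\,n\tau.$$
Both brackets are nonnegative, which proves the cost bound. Inequality (7) follows from $\Phi_\varphi(\bar\pi)\le\mathbb E\Phi_\varphi$ and $\min_\Pi\Phi_\varphi\le\min_\Pi\Phi^\circ+\beta\min_{\Pi^*}h$. ∎

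We can now state an equilibrium counterpart of [16, Theorem 15].

**Corollary 9 (Minimal-norm prices at equilibrium).** *Fix $C_0$, $d$, $V$, $h$ and the aggregate true cost curve at each location. Consider a sequence of divisions of this capacity into units and agents, with $\beta>0$ and*
$$\tau\ge10\kappa V,\qquad\beta\to0,\qquad\tau/\beta\to0.$$
*For any choice of equilibria, every accumulation point of $\bar\pi$ minimizes $h$ over $\Pi^*$. If $h$ is the Euclidean norm, $\bar\pi$ converges to the competitive price of minimal norm.*

*Proof.* The function $\Phi^\circ$ is the same along the sequence. By (7) and $h\ge0$, we have $\Phi^\circ(\bar\pi)\to\min_\Pi\Phi^\circ$ and $h(\bar\pi)\le\min_{\Pi^*}h+1.02\,n\tau/\beta$. The Euclidean norm has a unique minimizer on the compact convex set $\Pi^*$. ∎

The hypotheses force $\kappa\to0$. Example 1 shows that, without the entropy term, small agents do not suffice for this conclusion.

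### 6.2 A lower bound on the entropy weight is needed

**Proposition 10 (Nonexistence below the threshold).** *There is an absolute constant $c_0>0$ such that, for $\tau=c_0\kappa V$, some market with two agents and two locations has no pure equilibrium.*

*Proof.* By scaling, take $V=\kappa=1$. Costs, floors, $d$ and $\beta$ are zero. We first build a monopolist with several optimal offers, and then couple two copies of it.

For $a\in[0.2,0.4]$, take the step function equal to $0.9$ below $0.3$, to $a$ on $(0.3,0.8)$, and to $0.05$ above $0.8$. Let $\Delta_a$ be its convolution with a fixed narrow Gaussian. Then $\sigma_a(x)=-\int_0^x\Delta_a$ is analytic and strongly convex on $[0,1]$.

Let $J(t)$ be the profit of a monopolist of capacity $1$ who faces $\sigma_a$ and offers a block at $t$. The log-density has slope $\Delta_a/\tau>0$ to the left of $t$ and $(\Delta_a-1)/\tau<0$ to the right. Hence, as $\tau\to0$, $J(t)\to t\Delta_a(t)$ uniformly in $a$ and in $t\in[0.1,0.9]$. Outside this interval, $J\le0.1+o(1)$.

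The limit has peaks of approximately $0.27$ and $0.8a$, on opposite sides of $1/2$. Its value at $1/2$ is approximately $a/2\le0.2$. Fix a small $\tau=c_0$. By continuity, for some $a$ the function $J$ has global maximizers on both sides of $1/2$. Since $J$ is analytic, its maximizers form a finite set $t_1,\dots,t_M\in(0,1)$, with $M\ge2$.

No other offer is optimal. Indeed, an offer that is not a block has $0<S<1$ on an interval. The measure $\nu$ in the proof of Proposition 6 then has that whole interval in its support.

Now place one such agent at each of two locations, and let
$$\sigma(\pi)=\sigma_a(\pi_1)+\sigma_a(\pi_2)+\eta\,\chi(\pi)\quad\text{on }\Pi,$$
with $\chi$ a polynomial. For small $\eta>0$ this function is convex on $\Pi$. It extends to a Lipschitz convex function on $\mathbb R^2$, so it equals $C_0^*$ for an admissible $C_0$. Uniformly over all offers, the profit of agent $i$ is its monopoly profit plus
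$$\eta P_i+O(\eta^2),\qquad P_i=-\operatorname{Cov}(X_i,\chi)/\tau,$$
where the covariance is computed at $\eta=0$.

Let $\rho^b$ and $X^b$ be the monopolist's density and profit function for the block at $t_b$. Put $\xi^b=(X^b-\max J)\rho^b$. The $2M$ functions $\xi^b,\rho^b$ are linearly independent: only $\xi^b$ jumps at $t_b$, and among the densities only $\rho^b$ has a kink there. So the products $\xi^b\otimes\rho^{b'}$ and $\rho^b\otimes\xi^{b'}$ are linearly independent as well. We can therefore choose $\chi$ so that, at each pair of blocks $(t_b,t_{b'})$,
$$P_1=\mathbb 1\{b=b'\},\qquad P_2=\mathbb 1\{b\ne b'\}.$$

Suppose that equilibria exist along a sequence $\eta\to0$. By Helly's theorem, a subsequence of the supply curves converges almost everywhere. The limits are optimal for the monopolist, so they are blocks $(t_b,t_{b'})$. For one of the two agents, $P_i\to0$. That agent can switch to a block with maximal monopoly profit for which $P_i\to1$. It gains at least $\eta-o(\eta)$, a contradiction. ∎

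## Concluding Remarks

A convex penalty on the multipliers selects a price for given offers. For convex networks and units with constant marginal costs, adding enough entropy also controls the game. Pure equilibria exist and are characterized by first-order conditions when $\tau\ge10\kappa V$, and there is only one when $\tau\ge C\sqrt n\,\kappa V$.

The regularization has a cost of order $n\tau$. It is small when the largest agent is small relative to the market volume per location. For fixed ownership, our results do not let $\tau$ tend to zero, and Proposition 10 shows that existence can fail for small $\tau$. Evaluating $T$ requires integrals against log-concave densities on $\Pi$, and we have not tested the iteration numerically.

We do not know whether the factor $\sqrt n$ is needed for uniqueness. Mixed equilibria, uncertain demand, and start-up costs or ramping limits of strategic units are not covered.
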